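\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theo}{\textsc{Theorem}}[section]
\newtheorem{prop}{\textsc{Proposition}}[section]
\newtheorem{lem}{\textsc{Lemma}}[section]
\newenvironment{pf}[1]{\medskip\noindent\textbf{Proof of #1:}\ }{\hfill$\square$\medskip}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbD}{\mathbb D}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tM}{\tilde M}
\newcommand{\tL}{\tilde L}
\newcommand{\ws}{\stackrel{w^\sharp}{\to}}

\begin{document}

\title{Extremes of independent stochastic processes:\\ regular variation and random covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an array of nonnegative continuous processes $X_{in}$ on a compact metric space $T$, independent for each fixed $n$, and its partial maxima
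\[
\tM_n(u,t)=\max\{X_{in}(t);\ 1\le i\le nu\},\quad u\ge0,\ t\in T.
\]
We give necessary and sufficient conditions for $\tM_n$ to converge, in the Skorokhod space of $\bbC(T)$-valued paths, to a process without fixed jumps, and we describe all such limits. The conditions are regular variation above an upper semicontinuous vertex function, and a random covering condition at the level of this function. When the $X_{in}$ are identically distributed for each $n$, no restriction on the limit is needed. In that case, the sufficient condition of Dombry and Eyi-Minko turns out to be necessary for convergence on $[0,+\infty)$, while many more limits arise on $[a,+\infty)$ for $a>0$. Convergence on $[a,+\infty)$ is then equivalent to convergence at the single time $a$, and it forces the joint convergence of the order statistics after time $a$. For log-normal processes whose marginal normalizing functions converge uniformly, we show that the covering condition follows from regular variation.
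\end{abstract}

\noindent{\bf Key words:} extreme value theory; partial maxima process; superextremal process; vertex function; functional regular variation; random covering.\\
{\bf AMS Subject classification. Primary:} 60G70\ \ {\bf Secondary:} 60F17, 60G15, 60D05

\section{Introduction}

Extreme value theory starts from two questions about the maximum of many independent random variables: which laws appear in the limit, and exactly when does convergence take place? For normalized maxima of a real i.i.d.\ sequence, the answers go back to Fisher and Tippett \cite{FT} and Gnedenko \cite{G}. Lamperti \cite{L} added a time variable and obtained extremal processes. In finite dimension, triangular arrays lead to the max-infinitely divisible laws of Balkema and Resnick \cite{BR}, and to extremal processes with a time-dependent lower curve, studied by Balkema and Pancheva \cite{BP96}. A general reference is Resnick \cite{R}.

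This paper addresses both questions for continuous processes and the uniform topology. Let $(T,d)$ be a compact metric space and $\bbC^+$ the set of nonnegative functions in $\bbC(T)$. For each $n\ge1$, let $X_{in}$, $i\ge1$, be independent random elements of $\bbC^+$. With $\max\emptyset=0$, put
\[
\tM_n(u,t)=\max\{X_{in}(t);\ 1\le i\le nu\},\qquad M_n(t)=\tM_n(1,t).
\]
Dombry and Eyi-Minko \cite[Theorem 3.2]{DE} treated the case where the $X_{in}$ are copies of a process $X_n$. They assumed that $n\bbP[X_n\in\cdot\,]$ converges, on sets bounded away from $0$, to a measure on $\bbC^+\setminus\{0\}$ which is finite on such sets. They deduced that $\tM_n$ converges in $\bbD([0,+\infty),\bbC^+)$ to a superextremal process. Their hypothesis forces the \emph{vertex function} of the limit, that is, its pointwise essential infimum, to vanish.

Other work covers different parts of the problem. De Haan and Lin \cite{HL} characterized the domains of attraction of max-stable processes in $\bbC([0,1])$; see also Davis and Mikosch \cite{DM}. Gin\'e, Hahn and Vatan \cite{GHV} represented a continuous max-infinitely divisible process as a Poisson maximum of continuous functions, provided its vertex function is continuous. There is also a limit theory in weaker senses, for finite-dimensional distributions \cite{BHK} and for random upper semicontinuous functions \cite{N,V,RR}. These modes of convergence do not detect narrow downward spikes of the maximum. In the same direction, Aulbach, Falk and Hofmann \cite{AFH} observed that convergence of functional distribution functions does not give weak convergence in $\bbC([0,1])$.

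Our main result, Theorem \ref{main}, is a necessary and sufficient condition for convergence to a process without fixed jumps. On a time interval $[0,b]$ it assumes nothing about the array except independence. On $[a,b]$ with $a>0$, it assumes that the first $[na]$ processes are identically distributed or uniformly negligible. The vertex function may depend on time and may be discontinuous. The criterion has two parts. Above the vertex, the array must be regularly varying. At the level of the vertex, the level sets of the $X_{in}$ must leave no hole, as in Dvoretzky's covering problem \cite{Dv}. We do not treat limits with fixed jumps, which behave irregularly even in finite dimension \cite{BP00}.

In the identically distributed setting of \cite{DE} these restrictions disappear, and Theorem \ref{iid} characterizes convergence on every half-line $[a,+\infty)$, $a\ge0$. The covering condition produces a phenomenon that has no finite-dimensional counterpart: convergence may begin only at a positive critical time.

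As in \cite{DE}, sufficiency is obtained from the convergence of empirical measures and the continuous mapping theorem. The new ingredients are a state space adapted to a discontinuous vertex, the covering condition, and the proof of necessity, which reads the intensity measure off the event that exactly one process exceeds a given barrier.

Section 2 constructs the state space, and Section 3 proves the two convergence criteria. Section 4 identifies the possible limits and determines when the covering condition can be dropped. Section 5 deals with order statistics. Section 6 verifies the covering condition for Gaussian arrays.

\section{Preliminaries on vertex functions and point processes}

Fix $I=[a,b]$ with $0\le a\le b<\infty$. The case $a=b$ is allowed and corresponds to the maximum at a single time. For a function $x$ on $I\times T$, we write $x(u)=x(u,\cdot)$. Inequalities and the maximum $\vee$ are pointwise, $\|\cdot\|$ is the uniform norm, $[\,\cdot\,]$ is the integer part, and $\ell$ is Lebesgue measure.

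\subsection{Boundedly finite measures above a vertex function}

A \emph{vertex function} is an upper semicontinuous function $h:I\times T\to[0,+\infty)$ which is nondecreasing in its first variable. We approximate it from above by
\[
g_k(u,t)=\frac1k+\sup_{(v,s)\in I\times T}\big\{h(v,s)-k(v-u)_+-k\,d(s,t)\big\},\quad k\ge1.
\]
Each $g_k$ is Lipschitz and nondecreasing in $u$, and
\[
g_k\ge h+\frac1k,\qquad g_k-g_{k+1}\ge e_k:=\frac1{k(k+1)},\qquad g_k\downarrow h.
\]
For the last property, let $(v_k,s_k)$ attain the supremum. Since $h$ is bounded, $(v_k\vee u,s_k)\to(u,t)$, so that $\limsup h(v_k,s_k)\le h(u,t)$. We shall use Dini's argument in the form
\begin{equation}\label{dini}
\varphi \text{ lower semicontinuous and }\varphi>h\quad\Longrightarrow\quad \varphi>g_k\text{ for large }k.
\end{equation}
Indeed, the compact sets $\{g_k\ge\varphi\}$ decrease to $\emptyset$. The same holds on any compact subset of $I\times T$.

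Let $\overline E_h$ be the set of pairs $(u,f)$, with $u\in I$ and $f:T\to[0,+\infty)$, such that $f\ge h(u)$ and $f\vee g_k(u)$ is continuous for every $k$. Such a function $f$ is continuous near every point at which it exceeds $h(u)$, but possibly not elsewhere. We give $\overline E_h$ the topology generated by the maps
\[
\pi_k(u,f)=(u,f\vee g_k(u))\in I\times\bbC^+.
\]
The map $(u,x)\mapsto(u,x\vee h(u))$ from $I\times\bbC^+$ to $\overline E_h$ is continuous. Define
\[
B_k=\{(u,f)\in\overline E_h;\ f\not\le g_k(u)\},\qquad E_h=\bigcup_{k\ge1}B_k=\{(u,f)\in\overline E_h;\ f\ne h(u)\}.
\]
Each $B_k$ is open, and its closure lies in $B_{k+1}$. Measures on $\overline E_h$ are always restricted to $E_h$.

A subset of $E_h$ is \emph{bounded} if it lies in some $B_k$. A measure is \emph{boundedly finite} if it is finite on bounded sets. For such measures, $\nu_n\ws\nu$ means that $\int\varphi\,d\nu_n\to\int\varphi\,d\nu$ for all bounded continuous $\varphi$ with bounded support. This is convergence away from a closed set, in the spirit of \cite{LRR}. The next Proposition places it within the theory of Daley and Vere-Jones \cite[Appendix A2.6]{DVJ}. In particular, the portmanteau inequalities hold for bounded open sets and bounded closed sets.

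\begin{prop}\label{space}
\begin{enumerate}[i)]
\item The topology of $E_h$ is induced by a complete separable metric whose bounded sets are those defined above.
\item A sequence of boundedly finite measures $\nu_n$ is relatively compact if, for every $k$, the images of $\nu_n|_{B_k}$ under $\pi_k$ have bounded mass and are uniformly tight.
\end{enumerate}
\end{prop}

\begin{pf}{Proposition \ref{space}}
i) The maps $\pi_k$ identify $\overline E_h$ with the set of $(u,(f_k))\in I\times(\bbC^+)^{\mathbb N}$ such that $f_k=f_{k+1}\vee g_k(u)$ for all $k$; the inverse is given by $f=\lim f_k$. This set is closed, so $\overline E_h$ has a bounded complete separable metric $d_0$. The function
\[
\rho(u,f)=\sum_{k\ge1}2^{-k}\min\big(1,\|f\vee g_k(u)-g_k(u)\|\big)
\]
is continuous. It is at most $2^{-k}$ outside $B_k$ and at least $2^{-k-1}e_k$ on $B_k$. Hence $d_0(z,z')+|1/\rho(z)-1/\rho(z')|$ is a metric with the required properties.

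ii) Fix $j$ and $\eta>0$. For $k\ge j$, choose a compact set $L_k\subset I\times\bbC^+$ with $\sup_n\nu_n(B_k\setminus\pi_k^{-1}L_k)\le\eta2^{-k}$. Then $\overline{B_j}\cap\bigcap_{k\ge j}\pi_k^{-1}L_k$ is a compact subset of $E_h$, and it carries all but $\eta$ of the mass of $\nu_n|_{B_j}$. So the restrictions of the $\nu_n$ to each closed ball have bounded mass and are uniformly tight. This is the compactness criterion of \cite[Appendix A2.6]{DVJ}.
\end{pf}

\subsection{Convergence of the empirical measures}

For a measure $\nu$ on $E_h$, write $\nu^0$ and $\nu^1$ for its restrictions to $\{u=a\}$ and $\{u>a\}$. We call $\nu$ an \emph{exponent measure} if it is boundedly finite and $\nu^1(\{u=v\})=0$ for every $v\in I$. For $1\le i\le nb$, set
\[
u_{in}=a\vee\frac in,\qquad \xi_{in}=(u_{in},X_{in}\vee h(u_{in})),
\]
and define
\[
\beta_n=\sum_i\delta_{\xi_{in}},\qquad \nu_n=\sum_i\bbP[\xi_{in}\in\cdot\,].
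\]
For $u\in I$, the conditions $u_{in}\le u$ and $i\le nu$ are equivalent. The \emph{regular variation condition} associated with $(h,\nu)$ is
\begin{equation}\label{R}
\nu_n^0\ws\nu^0,\qquad \nu_n^1\ws\nu^1,\qquad \max_i\bbP[\xi_{in}\in B_k]\to0\ \text{ for every }k.\tag{R}
\end{equation}

\begin{prop}\label{pp}
Under \eqref{R}, $(\beta_n^0,\beta_n^1)\Rightarrow(\Pi^0,\Pi^1)$, where $\Pi$ is a Poisson point process on $E_h$ with intensity $\nu$.
\end{prop}

\begin{pf}{Proposition \ref{pp}}
The two components are independent, so we treat them separately. If $\varphi\ge0$ is bounded and continuous with bounded support, then by \eqref{R}
\[
\bbE e^{-\int\varphi\,d\beta_n^0}=\prod_{i\le na}\Big(1-\bbE\big[1-e^{-\varphi(\xi_{in})}\big]\Big)\to\exp\Big(-\int(1-e^{-\varphi})\,d\nu^0\Big),
\]
and likewise for $\beta_n^1$. On a complete separable metric space, convergence of these Laplace functionals is equivalent to weak convergence \cite[Section 11.1]{DVJ}.
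\end{pf}

\section{Extremes of independent stochastic processes}

Let $\bbD=\bbD(I,\bbC^+)$ carry the $J_1$-topology: $x_n\to x$ if $x_n\circ\lambda_n\to x$ uniformly, for some increasing homeomorphisms $\lambda_n$ of $I$ tending uniformly to the identity. If $a=b$, then $\bbD=\bbC^+$. We put $x(a-)=x(a)$. A random element $\tL$ of $\bbD$ has \emph{no fixed jump} if $\bbP[\tL(u-)=\tL(u)]=1$ for every $u\in I$.

We use the following standard facts \cite{B,EK,W}. Evaluation at $u$ is continuous at every $x$ with $x(u-)=x(u)$. If $g$ is continuous on $I\times T$, the maps $x\mapsto x\vee g$ and $x\mapsto\sup(g-x)$ are continuous. The values of the paths in a compact subset of $\bbD$ form a relatively compact subset of $\bbC^+$. Finally, weak convergence on $[a,+\infty)$ to a process with no fixed jump is equivalent to weak convergence on every $[a,b]$.

\subsection{Spatio-temporal maximum process}

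Let $h$ be a vertex function, $\nu$ an exponent measure and $\Pi=\sum_j\delta_{(U_j,Y_j)}$ a Poisson point process with intensity $\nu$. Define
\begin{equation}\label{limit}
\tM(u,t)=h(u,t)\vee\sup\{Y_j(t);\ U_j\le u\},\quad u\in I,\ t\in T.
\end{equation}
We measure the depth of the holes of a function $x$ below $g_k$ by
\[
D_k(x)=\|(g_k-x)_+\|=\|x\vee g_k-x\|.
\]
The inequality $D_k(\tM_n)\le\eps$ says that the random sets
\[
\{(u,t);\ u\ge i/n,\ X_{in}(t)\ge g_k(u,t)-\eps\},\quad 1\le i\le nb,
\]
cover $\{g_k>\eps\}$. The \emph{covering condition} is
\begin{equation}\label{C}
\lim_{k\to\infty}\limsup_{n\to\infty}\bbP[D_k(\tM_n)>\eps]=0\quad\text{for every }\eps>0.\tag{C}
\end{equation}
If $a>0$, a single process could give $\tM_n(a)$ an arbitrary law. To exclude this we make the following assumption, which is void when $a=0$.
\begin{itemize}
\item[(A)] Either the $X_{in}$, $i\le na$, are identically distributed for each $n$, or $\max_{i\le na}\bbP[\|X_{in}\|>\eps]\to0$ for every $\eps>0$.
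\end{itemize}

\begin{theo}\label{main}
Let the $X_{in}$ be independent for each $n$ and satisfy {\rm(A)}. The following statements are equivalent:
\begin{enumerate}[i)]
\item $\tM_n$ converges weakly in $\bbD(I,\bbC^+)$ to a process with no fixed jump;
\item \eqref{R} and \eqref{C} hold for some vertex function $h$ and some exponent measure $\nu$ on $E_h$.
\end{enumerate}
In this case the pair $(h,\nu)$ is unique, the limit is the process $\tM$ in \eqref{limit}, and $h(u,t)$ is the essential infimum of $\tM(u,t)$.
\end{theo}

The proof uses two Lemmas. We state the first for order statistics, with a view to Section 5. Let $\tM_n^r(u,t)$ be the $r$-th largest of the $X_{in}(t)$, $i\le nu$, with value $0$ if $r>nu$. With $\sup\emptyset=0$, put
\[
\tM^r(u,t)=h(u,t)\vee\sup\big\{y\ge0;\ \#\{j;\ U_j\le u,\ Y_j(t)>y\}\ge r\big\}.
\]

\begin{lem}\label{suff}
Assume \eqref{R} and let $r\ge1$.
\begin{enumerate}[i)]
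\item For every $k$, $(\tM_n^j\vee g_k)_{j\le r}\Rightarrow(\tM^j\vee g_k)_{j\le r}$ in $\bbD(I,(\bbC^+)^r)$.
\item If \eqref{C} holds with $\tM_n^r$ in place of $\tM_n$, then $(\tM^j)_{j\le r}$ lies almost surely in $\bbD(I,(\bbC^+)^r)$, has no fixed jump, and is the weak limit of $(\tM_n^j)_{j\le r}$.
\end{enumerate}
\end{lem}

\begin{pf}{Lemma \ref{suff}}
i) Let $m^0,m^1$ be boundedly finite point measures on $E_h$, with $m^0$ carried by $\{u=a\}$. Let $\theta^j(m^0,m^1)(u,t)$ be the maximum of $g_k(u,t)$ and the $j$-th largest value of $f(t)$ among the atoms $(v,f)$ of $m^0+m^1$ with $v\le u$. Since $g_k$ is nondecreasing in time, only the finitely many atoms in $B_k$ matter, and each $f$ may be replaced by the continuous function $f\vee g_k(v)$. So $\theta=(\theta^j)_{j\le r}$ takes values in $\bbD(I,(\bbC^+)^r)$. The two processes in the statement are $\theta(\beta_n^0,\beta_n^1)$ and $\theta(\Pi^0,\Pi^1)$.

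Suppose that the atoms of $m^1$ have distinct times, all in $(a,b)$, and that $(m_n^0,m_n^1)\to(m^0,m^1)$. Choose a ball containing $B_k$ with no atom of $m^0+m^1$ on its boundary. For large $n$, the atoms of $m_n^0$ and $m_n^1$ in this ball can be matched with those of $m^0$ and $m^1$ so that they converge. Let $\lambda_n$ be the piecewise linear homeomorphism of $I$ that sends the times of these atoms of $m^1$ to the matching times of $m^1_n$. It tends to the identity. Order statistics are Lipschitz functions and $g_k$ is uniformly continuous, so $\theta(m_n^0,m_n^1)\circ\lambda_n\to\theta(m^0,m^1)$ uniformly.

As $\nu^1$ charges no single time, $\theta$ is almost surely continuous at $(\Pi^0,\Pi^1)$, and $\theta(\Pi^0,\Pi^1)$ has no fixed jump. Proposition \ref{pp} gives i).

ii) For $l>k$, part i) and the continuity of $D_k$ yield
\[
\bbP[D_k(\tM^r\vee g_l)>\eps]\le\limsup_{n\to\infty}\bbP[D_k(\tM_n^r)>\eps].
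\]
Since $\tM^r\ge h$, we have $D_k(\tM^r\vee g_l)\uparrow D_k(\tM^r)$ as $l\to\infty$. Hence $D_k(\tM^r)\to0$ in probability, and almost surely by monotonicity. For $j\le r$,
\[
\|\tM^j\vee g_k-\tM^j\|\le D_k(\tM^r),\qquad \|\tM_n^j\vee g_k-\tM_n^j\|\le D_k(\tM_n^r).
\]
By the first inequality, $(\tM^j)_{j\le r}$ is an almost sure uniform limit of c\`adl\`ag processes with no fixed jump. The second inequality, part i) and the approximation theorem \cite[Theorem 3.2]{B} give the weak convergence.
\end{pf}

\begin{lem}\label{uniq}
For the process \eqref{limit}, $h(u,t)$ is the essential infimum of $\tM(u,t)$. Given $h$, the laws of the processes $\tM\vee g_k$, $k\ge1$, determine $\nu$.
\end{lem}

\begin{pf}{Lemma \ref{uniq}}
The first claim follows from $\tM\ge h$ and $\bbP[\tM\le g_k]=e^{-\nu(B_k)}>0$.

Fix $k$. To $(v,f)\in B_k$ associate the path $x(u)=g_k(u)\vee(f\mathbf 1_{\{u\ge v\}})$, and let $\lambda$ be the resulting image of $\nu|_{B_k}$ on $\bbD$. It is carried by $\{x\ge g_k\}$ and has mass $-\log\bbP[\tM\le g_k]$. For finitely many points $(u_j,t_j)$ and numbers $y_j\ge g_k(u_j,t_j)$,
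\[
\lambda\{x;\ \exists j,\ x(u_j,t_j)>y_j\}=-\log\bbP[\forall j,\ (\tM\vee g_k)(u_j,t_j)\le y_j].
\]
So the law of $\tM\vee g_k$ determines the finite-dimensional marginals of $\lambda$, and hence $\lambda$. The path $x$ determines $\pi_k(v,f)$ measurably, through $v=\inf\{u;\ x(u)\ne g_k(u)\}$ and $f\vee g_k(v)=x(v)$. Therefore $\nu|_{B_k}$ is determined on $\sigma(\pi_k)$. These $\sigma$-algebras increase and generate the Borel sets, and $B_j\in\sigma(\pi_k)$ for $k\ge j$. Thus each $\nu|_{B_j}$ is determined.
\end{pf}

\begin{pf}{Theorem \ref{main}}
Lemma \ref{suff} with $r=1$ shows that ii) implies i), with limit $\tM$. Lemma \ref{uniq} then gives the uniqueness of $(h,\nu)$ and identifies $h$.

Conversely, assume $\tM_n\Rightarrow\tL$, where $\tL$ has no fixed jump. The paths of $\tL$ are nondecreasing in time. Put
\[
\Delta_n(u,\delta)=\|\tM_n((u+\delta)\wedge b)-\tM_n((u-\delta)\vee a)\|.
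\]
Convergence of the finite-dimensional distributions in time and the absence of fixed jumps give
\begin{equation}\label{nojump}
\lim_{\delta\to0}\limsup_{n\to\infty}\bbP[\Delta_n(u,\delta)\ge\eta]=0,\quad u\in I,\ \eta>0.
\end{equation}
By monotonicity, $\Delta_n(u,\delta)$ bounds the norm of any jump of $\tM_n$ at a time in $(a,b]\cap(u-\delta,u+\delta)$.

\smallskip
\noindent$\bullet$ \emph{Step 1: the vertex function.}
Let $h(u,t)$ be the essential infimum of $\tL(u,t)$. It is finite, nonnegative and nondecreasing in $u$. For a fixed point $(u,t)$, the function $\tL$ is almost surely jointly continuous at that point. So if $y>h(u,t)$, then
\begin{equation}\label{local}
\bbP[\sup\nolimits_V\tL<y]>0\quad\text{for every small enough neighborhood $V$ of }(u,t).
\end{equation}
In particular $h\le y$ on $V$. Thus $h$ is a vertex function.

\smallskip
\noindent$\bullet$ \emph{Step 2: exceedances are rare.}
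We show that, for every $k$,
\begin{equation}\label{rare}
\sup_n\nu_n(B_k)<\infty\qquad\text{and}\qquad\max_i\bbP[\xi_{in}\in B_k]\to0.
\end{equation}
Let $\eta=1/(3k)$, and apply \eqref{local} at each point with $y=h(u,t)+\eta$. By compactness, $I\times T$ is covered by finitely many compact sets $V_j=J_j\times K_j$, with $J_j$ an interval, for which there are numbers $y_j$ satisfying
\[
g_k\ge y_j+\eta\ \text{ on }V_j,\qquad\bbP[\sup\nolimits_{V_j}\tL<y_j]>0.
\]
The variable $\sup_{V_j}\tM_n=\sup_{K_j}\tM_n(\max J_j)$ converges in law to $\sup_{V_j}\tL$. So there is $\gamma>0$ such that $\bbP[\sup_{V_j}\tM_n\le y_j]\ge\gamma$ for all $j$ and all large $n$. Put
\[
p_{in}^j=\bbP[\sup\nolimits_{K_j}X_{in}>y_j+\eta]\,\mathbf 1_{\{u_{in}\in J_j\}},
\]
so that $\bbP[\xi_{in}\in B_k]\le\sum_jp_{in}^j$. By independence, $\gamma\le\prod_i(1-p^j_{in})$, whence $\sum_ip_{in}^j\le-\log\gamma$. This proves the first half of \eqref{rare}. Together with (A), it also gives $\max_{i\le na}p_{in}^j\to0$.

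Now let $i>na$ with $i/n\in J_j$. The event $\{\sup_{K_j}\tM_n((i/n)-)\le y_j\}$ has probability at least $\gamma$ and is independent of $X_{in}$. So $\tM_n$ has a jump of norm at least $\eta$ at time $i/n$ with probability at least $\gamma p^j_{in}$. If $\max_{i>na}p_{in}^j$ did not tend to $0$, we could find a subsequence along which $p^j_{i_nn}$ is bounded below and $i_n/n$ converges. This contradicts \eqref{nojump}, and \eqref{rare} follows.

\smallskip
\noindent$\bullet$ \emph{Step 3: regular variation.}
By \eqref{rare}, there is $\gamma_k>0$ such that $\prod_i\bbP[\xi_{in}\notin B_k]\ge\gamma_k$ for large $n$. For such $n$ and every Borel set $A\subset B_k$, independence gives
\begin{equation}\label{one}
\gamma_k\,\nu_n(A)\le\bbP[\beta_n(A)=\beta_n(B_k)=1].
\end{equation}
If $i$ is the only index with $\xi_{in}\in B_k$, the monotonicity of $g_k$ in time yields
\begin{equation}\label{read}
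X_{in}\vee g_k(u_{in})=\tM_n(u_{in})\vee g_k(u_{in}).
\end{equation}
If moreover $i>na$, then $\tM_n(u_{in}-)\le g_k(u_{in})$.

Since $(\tM_n)$ is tight, for each $\eta>0$ there is a compact set $L\subset\bbC^+$ which contains all the functions $\tM_n(u)\vee g_k(u)$, $u\in I$, with probability at least $1-\eta$. By \eqref{one} and \eqref{read},
\[
\nu_n\big(B_k\setminus\pi_k^{-1}(I\times L)\big)\le\eta/\gamma_k
\]
for large $n$. Proposition \ref{space} shows that $(\nu_n^0)$ and $(\nu_n^1)$ are relatively compact. Consider a subsequence along which they converge, to $\nu'$ and $\nu''$ respectively. The measure $\nu'$ is carried by $\{u=a\}$.

We claim that $\nu''$ charges no single time $v\in I$. Apply \eqref{one}, with $k+1$ in place of $k$, to $A=B_k\cap\{u>a,\ |u-v|<\delta\}$. On the event in \eqref{one}, the exceptional index satisfies $X_{in}\not\le g_k(u_{in})$ and $\tM_n(u_{in}-)\le g_{k+1}(u_{in})$. It therefore causes a jump of norm at least $e_k$, and
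\[
\gamma_{k+1}\,\nu_n^1(B_k\cap\{|u-v|<\delta\})\le\bbP[\Delta_n(v,\delta)\ge e_k].
\]
The set on the left is open and bounded, so \eqref{nojump} proves the claim.

Thus $\nu=\nu'+\nu''$ is an exponent measure with $\nu^0=\nu'$ and $\nu^1=\nu''$, and \eqref{R} holds along the subsequence. By Lemma \ref{suff} i), the associated process $\tM\vee g_k$ has the law of $\tL\vee g_k$ for every $k$. By Lemma \ref{uniq}, $\nu$ does not depend on the subsequence. This proves \eqref{R}.

\smallskip
\noindent$\bullet$ \emph{Step 4: covering.}
We first show that, almost surely,
\begin{equation}\label{above}
\tL(u-,t)\ge h(u,t)\quad\text{for all }(u,t)\in I\times T.
\end{equation}
For $O$ in a countable base of nonempty open subsets of $T$, the function $H_O(u)=\sup_Oh(u)$ is nondecreasing. Let $Q$ be a countable dense subset of $I$ which contains $a$ and all the discontinuities of all the $H_O$. Almost surely, for all $O$ and all $u\in Q$,
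\[
\sup\nolimits_O\tL(u-)=\sup\nolimits_O\tL(u)\ge H_O(u).
\]
If $u\notin Q$, approaching $u$ from the left within $Q$ gives $\sup_O\tL(u-)\ge H_O(u-)=H_O(u)$. Let $O$ shrink to $t$. Since $\tL(u-)$ is continuous on $T$, we obtain \eqref{above}.

The function $(u,t)\mapsto\tL(u-,t)$ is lower semicontinuous, because it is continuous in $t$, and nondecreasing and left-continuous in $u$. Adding $\eps$ to it and applying \eqref{dini}, we find that $D_k(\tL)\to0$ almost surely. Finally,
\[
\limsup_{n\to\infty}\bbP[D_k(\tM_n)>\eps]\le\bbP[D_k(\tL)\ge\eps]\to0\quad\text{as }k\to\infty,
\]
which is \eqref{C}.
\end{pf}

\subsection{Identically distributed processes}

Suppose that the $X_{in}$, $i\ge1$, are independent copies of $X_n$. If $h$ does not depend on time, neither does $g_k$, and $E_h=I\times\bbC_h$ for a space $\bbC_h$ of functions on $T$. We keep the notation $B_k$ and $D_k$ for functions on $T$. We say that $X_n$ is \emph{regularly varying above $h$}, with limit $\mu$, if $\mu$ is boundedly finite and
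\[
\mu_n:=n\bbP[X_n\vee h\in\cdot\,]\ws\mu\quad\text{on }\bbC_h.
\]
For $h=0$ we have $g_k=1/k$ and $\bbC_0=\bbC^+\setminus\{0\}$, and this is the hypothesis of \cite[Theorem 3.2]{DE}. (That paper adds points at infinity and requires that they carry no mass, which gives the same notion of convergence.)

\begin{theo}\label{iid}
Let the $X_{in}$ be independent copies of $X_n$. For $a>0$, the following statements are equivalent:
\begin{enumerate}[i)]
\item $\tM_n(a)$ converges weakly in $\bbC^+$;
\item $\tM_n$ converges weakly in $\bbD([a,+\infty),\bbC^+)$;
\item $X_n$ is regularly varying above some upper semicontinuous function $h:T\to[0,+\infty)$, with some limit $\mu$, and
\begin{equation}\label{Ca}
\lim_{k\to\infty}\limsup_{n\to\infty}\bbP[D_k(\tM_n(a))>\eps]=0\quad\text{for every }\eps>0.\tag{C$_a$}
\end{equation}
\end{enumerate}
The pair $(h,\mu)$ is then unique, and it is the same for all such $a$. The limit is
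\begin{equation}\label{limitiid}
\tM(u,t)=h(t)\vee\sup\{Y_j(t);\ U_j\le u\},
\end{equation}
where $\sum_j\delta_{(U_j,Y_j)}$ is a Poisson point process on $[0,+\infty)\times\bbC_h$ with intensity $\ell\otimes\mu$.

Moreover, $\tM_n$ converges weakly in $\bbD([0,+\infty),\bbC^+)$ if and only if $X_n$ is regularly varying above $0$.
\end{theo}

\begin{pf}{Theorem \ref{iid}}
Evaluation at $a$ shows that ii) implies i). Theorem \ref{main} with $I=\{a\}$ shows that i) implies iii), since in that case $\nu_n=([na]/n)\,\delta_a\otimes\mu_n$.

Assume iii) and take $I=[a,b]$. Then
\[
\nu_n^0=\frac{[na]}n\,\delta_a\otimes\mu_n,\qquad\nu_n^1=\Big(\frac1n\sum_{na<i\le nb}\delta_{i/n}\Big)\otimes\mu_n,
\]
and $\bbP[\xi_{in}\in B_k]=\mu_n(B_k)/n$. So \eqref{R} holds with $\nu=(a\delta_a+\ell|_I)\otimes\mu$. By monotonicity in time, \eqref{C} reduces to \eqref{Ca}. Theorem \ref{main} gives convergence to \eqref{limitiid} on every $[a,b]$, hence ii). It also gives uniqueness. Since iii) remains true with the same pair when $a$ increases, the pair does not depend on $a$.

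If $h=0$, then $D_k\le1/k$ and \eqref{C} is trivial, so the same argument works for $a=0$. Conversely, suppose $\tM_n\Rightarrow\tL$ on $[0,+\infty)$. Then $\tL(0)=0$, and $\tM_n(v)\Rightarrow\tL(v)$ for all $v>0$ outside a countable set. At these times iii) holds with one pair $(h,\mu)$, and $\tL(v,t)\ge h(t)$ almost surely. Letting $v\downarrow0$ gives $h=0$.
\end{pf}

\section{Properties of the limit process}

We first determine which pairs $(h,\nu)$ occur.

\begin{prop}\label{all}
Let $h$ be a vertex function and $\nu$ an exponent measure. The process \eqref{limit} is the limit in Theorem \ref{main} for some array if and only if it lies almost surely in $\bbD$, has no fixed jump and, when $a=0$, satisfies $\tM(0)=0$. If $a=b>0$, the array can be chosen identically distributed for each $n$.
\end{prop}

\begin{pf}{Proposition \ref{all}}
Necessity is clear. Under the stated conditions, Step 4 above applies to $\tM$ and gives $D_n(\tM)\to0$ almost surely. For $n$ large, assign each atom of $\Pi$ with $U_j>a$ to the index $\lceil nU_j\rceil$. Assign each atom with $U_j=a$ to an independent uniform index in $\{1,\dots,[na]\}$; there is no such atom if $a=0$. For $i\le nb$, let $X_{in}$ be the maximum of $g_n(u_{in})$ and of the $Y_j$ assigned to $i$. These processes are continuous and independent, and they are identically distributed for $i\le na$. By construction,
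\[
\sup_{u\in I}\|\tM_n(u)-\tM(a\vee([nu]/n))\|\le D_n(\tM)\to0.
\]
The discretizations $x(a\vee([n\,\cdot\,]/n))$ of a path $x\in\bbD$ with no jump at $b$ converge to $x$ in $\bbD$. Hence $\tM_n\to\tM$ almost surely.
\end{pf}

A random element of $\bbC^+$ is max-infinitely divisible if, for every $n$, it has the law of the maximum of $n$ i.i.d.\ elements of $\bbC^+$. By Theorem \ref{iid}, it then has the law of $\tM(1)$ in \eqref{limitiid} for a unique pair $(h,\mu)$. For continuous $h$, this is the representation of \cite{GHV}.

For general $h$, the discontinuous functions in $\bbC_h$ cannot be avoided. On $T=[0,1]$, let $f(t)=\sin^2(1/t)$ with $f(0)=1$, and put
\[
M(t)=(1-\tau t)_+\vee\eta f(t),
\]
where $\tau$ is standard exponential and $\eta$ is an independent Bernoulli variable of mean $1/2$. This process is continuous. It is max-infinitely divisible, with roots of the same form. Its vertex function is $h=\mathbf 1_{\{0\}}$, and $\mu$ has an atom of mass $\log2$ at $f$. But $f$ is not of the form $x\vee h$ with $x$ continuous.

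The next result tells exactly when the covering condition can be omitted in Theorem \ref{iid}. Its criterion holds trivially when $h=0$, which is why no such condition appears in \cite{DE}.

\begin{prop}\label{auto}
Let $h:T\to[0,+\infty)$ be upper semicontinuous, $\mu$ boundedly finite on $\bbC_h$, and $a>0$. Let $M=\tM(a)$ be given by \eqref{limitiid}. The following statements are equivalent:
\begin{enumerate}[i)]
\item every sequence $X_n$ that is regularly varying above $h$ with limit $\mu$ satisfies \eqref{Ca};
\item almost surely, $M(t)>h(t)$ for all $t$ such that $h(t)>0$.
\end{enumerate}
\end{prop}

\begin{pf}{Proposition \ref{auto}}
For $\eps>0$, consider the closed set
\[
F_k=\{x\in\bbC^+;\ \exists t,\ g_k(t)\ge\eps\text{ and }x(t)\le g_k(t)\}.
\]
By compactness of $T$, the events $\{M\vee g_{k+1}\in F_k\}$ decrease to the event $\Omega_\eps=\{\exists t,\ M(t)=h(t)\ge\eps\}$. If $D_k(\tM_n(a))>\eps$, then $\tM_n(a)\vee g_{k+1}\in F_k$. By Lemma \ref{suff} i), the limit in \eqref{Ca} is therefore at most $\bbP[\Omega_\eps]$. So ii) implies i).

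Suppose now that $\bbP[\Omega_\eps]>0$ for some $\eps$. For $f\in\bbC_h$, put
\[
\chi_k(f)=f\cdot\min\Big(1,\frac{(f-g_{k+1})_+}{g_k-g_{k+1}}\Big).
\]
This function is continuous, it vanishes where $f=h$, and $\chi_k(f)\vee g_j=f\vee g_j$ for $j\le k$. Choose $k_n\to\infty$ with $\mu(B_{k_n})^2/n\to0$. For large $n$, draw $f$ from the subprobability $n^{-1}\mu|_{B_{k_n}}$ and set $X_n=\chi_{k_n}(f)$; with the remaining probability, set $X_n=0$. By dominated convergence, $X_n$ is regularly varying above $h$ with limit $\mu$.

Let $p_n=\mu(B_{k_n})/n$. By the Poisson approximation of the binomial law, the functions drawn in $[na]$ trials form a point process within total variation distance $nap_n^2+p_n=o(1)$ of a Poisson process with intensity $a\mu|_{B_{k_n}}$. So, with probability at least $\bbP[\Omega_\eps]-o(1)$, the function $\tM_n(a)$ vanishes at some point where $h\ge\eps$. Hence \eqref{Ca} fails.
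\end{pf}

By Theorem \ref{iid}, the set of times $a>0$ at which $\tM_n(a)$ converges is empty or a half-line. When $T$ is finite, it is empty or all of $(0,+\infty)$, as one sees by taking powers of distribution functions. Every infinite $T$ behaves differently.

\begin{prop}\label{examples}
Let $T$ be infinite, and consider arrays that are i.i.d.\ for each $n$.
\begin{enumerate}[i)]
\item For every $c>0$, each of $(c,+\infty)$, $[c,+\infty)$ and $\emptyset$ is the set of convergence times of some array. These arrays can all be chosen regularly varying above $h=1$ with limit $\mu=0$, and such that $\tM_n(a,t)\to1$ in probability for all $a>0$ and $t\in T$.
\item There is an array for which $M_n$ converges weakly in $\bbC^+$ to a process that is not distributed as the maximum of two i.i.d.\ continuous processes.
\end{enumerate}
\end{prop}

\begin{pf}{Proposition \ref{examples}}
Choose a convergent sequence of distinct points $t_j$, all different from their limit. Choose continuous functions $\phi_j:T\to[0,1]$ with disjoint supports and $\phi_j(t_j)=1$.

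i) Let $J_n$ be pairwise disjoint sets of indices, of finite cardinality $N_n$. Put
\begin{equation}\label{holes}
X_n=1-\sum_{j\in J_n}\eta_j\phi_j,
\end{equation}
where the $\eta_j$ are independent Bernoulli variables of mean $n^{-1/n}$. Then $X_n\le1$, and for each $t$ we have $X_n(t)=1$ for all but at most one $n$. So the only possible limit is the constant $1$.

Call $j\in J_n$ a hole if $\eta_j=1$ in each of the first $[na]$ copies. For $na\ge1$, the norm $\|\tM_n(a)-1\|$ equals $1$ if there is a hole, and $0$ otherwise. The number of holes is binomial with mean $N_nn^{-[na]/n}\sim N_nn^{-a}$. Thus convergence holds at time $a$ if and only if $N_nn^{-a}\to0$. For $n\ge2$, take $N_n=\lceil n^c\rceil$, $N_n=\lceil n^c/\sqrt{\log n}\rceil$ and $N_n=2^n$ respectively.

ii) Let $M=1-\sum_{j\ge1}\eta_j\phi_j$, with independent Bernoulli variables of means $(j+1)^{-2}$. Almost surely the sum has finitely many nonzero terms. If in \eqref{holes} we take $J_n=\{1,\dots,n\}$ and means $(j+1)^{-2/n}$, then $M_n\Rightarrow M$. Suppose that $M$ has the law of $Z\vee Z'$, with $Z,Z'$ i.i.d. The distribution functions of $Z$ are the square roots of those of $M$. So the $Z(t_j)$ are independent and $\{0,1\}$-valued, with $\bbP[Z(t_j)=0]=1/(j+1)$. By the Borel--Cantelli lemma both values occur infinitely often, and $Z$ is not continuous.
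\end{pf}

The same construction explains why the covering condition is stated as a probability. Let $\mathcal A_n$ be any increasing family of subsets of a finite set, and let $\zeta$ be uniform on that set. In \eqref{holes}, index $J_n$ by the subsets $S\notin\mathcal A_n$ and take $\eta_S=\mathbf 1_{\{\zeta\in S\}}$. Then \eqref{Ca} says precisely that $[na]$ independent copies of $\zeta$ form a member of $\mathcal A_n$ with probability tending to $1$. Any criterion valid for all arrays must therefore contain the threshold problem for an arbitrary monotone property.

\section{Further order statistics}

Joint convergence of the order statistics was obtained in \cite[Theorem 5.1]{DE} under regular variation above $0$. With a nonzero vertex, the $r$-th order statistic requires every point to be covered $r$ times. We show that an arbitrarily short delay suffices for this. The proof uses random subsampling in the manner of Clarkson and Shor \cite{CS}.

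\begin{theo}\label{order}
Let the $X_{in}$ be independent copies of $X_n$, and assume that $\tM_n(a)$ converges weakly in $\bbC^+$ for some $a>0$. Then, for every $a'>a$ and $r\ge1$,
\[
(\tM_n^1,\dots,\tM_n^r)\Rightarrow(\tM^1,\dots,\tM^r)\quad\text{in }\bbD([a',+\infty),(\bbC^+)^r),
\]
where the $\tM^j$ are built from $h$ and the Poisson point process of Theorem \ref{iid}. If $T$ is infinite, the conclusion can fail for $a'=a$ and $r=2$.
\end{theo}

\begin{pf}{Theorem \ref{order}}
Let $m=[na]$ and $m'=[na']$, with $n$ large. Let $S$ be a uniform $m$-element subset of $\{1,\dots,m'\}$, independent of the array. If $D_k(\tM_n^r(a'))>\eps$, there is a point $t$ with $g_k(t)>\eps$ at which at most $r-1$ of the values $X_{in}(t)$, $i\le m'$, reach $g_k(t)-\eps$. Given the array, $S$ avoids the corresponding indices with probability at least
\[
q_n=\prod_{j=0}^{r-2}\frac{m'-m-j}{m'-j}\longrightarrow(1-a/a')^{r-1}>0.
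\]
When it does, $D_k(\max_{i\in S}X_{in})>\eps$. Since $\max_{i\in S}X_{in}$ has the law of $\tM_n(a)$,
\[
q_n\,\bbP[D_k(\tM_n^r(a'))>\eps]\le\bbP[D_k(\tM_n(a))>\eps].
\]
By Theorem \ref{iid} and its proof, \eqref{Ca} holds, and so does \eqref{R} on every $[a',b]$. Lemma \ref{suff} ii) gives the convergence.

For the last claim, use the array in the proof of Proposition \ref{examples} i) with $N_n=\lceil n^a/\sqrt{\log n}\rceil$, for which $\tM_n(a)$ converges. The events $\{\tM_n^2(a,t_j)=0\}$, $j\in J_n$, are independent. Each has probability at least
\[
m(1-n^{-1/n})\,n^{-(m-1)/n}\sim a\,n^{-a}\log n.
\]
So $\tM_n^2(a)$ vanishes somewhere with probability tending to $1$, although it tends to $1$ at each fixed point. It cannot converge weakly in $\bbC^+$.
\end{pf}

\section{Gaussian case}

Kabluchko \cite{K} characterized the finite-dimensional convergence of normalized maxima of independent centered Gaussian processes. In \cite[Theorem 6.1]{DE}, regular variation above $0$ is verified for the log-normal processes built from unit-variance Gaussian processes, under entropy and covariance conditions. Here we allow arbitrary means and covariances, and show that the covering condition can be removed from the criterion.

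Let $G_n$ be a continuous Gaussian process on $T$ with mean $m_n$ and variance $\sigma_n^2$. Let $G_{in}$ be independent copies, and put $X_n=e^{G_n}$ and $X_{in}=e^{G_{in}}$. Write $\psi$ for the standard Gaussian tail. For $n\ge3$, define $b_n>0$ and the marginal normalizing functions by
\[
\psi(b_n)=1/n,\qquad \alpha_n=\sigma_n/b_n,\qquad c_n=m_n+b_n\sigma_n.
\]

\begin{theo}\label{gauss}
The following statements are equivalent:
\begin{enumerate}[i)]
\item $\max_{i\le n}G_{in}$ converges weakly in $\bbC(T)$;
\item for every $a>0$, the process $u\mapsto\max_{i\le nu}G_{in}$ converges weakly in $\bbD([a,+\infty),\bbC(T))$;
\item $\alpha_n$ and $c_n$ converge uniformly to real functions $\alpha$ and $c$, and $X_n$ is regularly varying above $h=e^c\,\mathbf 1_{\{\alpha=0\}}$.
\end{enumerate}
\end{theo}

Discontinuous vertex functions arise here in simple examples. If $T=[0,1]$ and $G_n(t)=t\,b_n(\xi-b_n)$ with $\xi$ standard Gaussian, then i) holds and $h=\mathbf 1_{\{0\}}$.

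The proof rests on the following inequality, in which the upper deviations of one Gaussian process control the holes of the maximum. For $a>0$ and an integer $J\ge1$, put
\[
\kappa(J,a)=\sum_{L=2^j,\ j>J}e^{4L}\Big(e^{-6L}+\exp\big(-\tfrac a2e^{L/2}\big)\Big).
\]
For fixed $a$, $\kappa(J,a)\to0$ as $J\to\infty$.

\begin{lem}\label{reflect}
Let $K\subset T$, $\eps>0$, $n\ge3$ and $na\ge1$. Assume that $\alpha_n\le\eps2^{-J}$ on $K$ and that $\bbP[\sup_K(G_n-c_n)>\eps]\le1/(2n)$. Then
\[
\bbP\Big[\inf_K\big(\max_{i\le na}G_{in}-c_n\big)<-18\eps\Big]\le\frac1{2n}+\kappa(J,a).
\]
\end{lem}

We use two classical Gaussian inequalities \cite[Chapter 3]{LT}. By Slepian's lemma, decreasing the correlations of a centered unit-variance Gaussian vector makes its maximum stochastically larger. By Borell's inequality, if $W$ is a separable centered Gaussian process with variances at most $s^2$ and $\bbP[\sup W>y]\le1/2$, then $\bbP[\sup W>y+x]\le e^{-x^2/(2s^2)}$ for $x>0$.

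\begin{pf}{Lemma \ref{reflect}}
For $L=2^j$ with $j>J$ and $L\le b_n^2$, let
\[
S_L=\{t\in K;\ \eps/L<\alpha_n(t)\le2\eps/L\}.
\]
At the points of $K$ outside all these sets, $b_n\sigma_n=b_n^2\alpha_n\le2\eps$. By the symmetry of $G_n-m_n$, with probability at least $1-1/(2n)$ we have $G_{1n}-m_n\ge-b_n\sigma_n-\eps$ on $K$. On this event, $G_{1n}-c_n\ge-5\eps$ at all those points.

Now fix a nonempty $S_L$, and put $\vartheta=L/b_n^2\in(0,1]$. On $S_L$, let $Z=(G_n-m_n)/\sigma_n$, with correlation function $\varrho$, and let $Z_i$ be the corresponding copies. Since $G_n-c_n=\alpha_nb_n(Z-b_n)$, the hypothesis gives
\begin{equation}\label{upper}
\bbP[\sup\nolimits_{S_L}Z>b_n+L/b_n]\le1/(2n).
\end{equation}

\noindent$\bullet$ \emph{A small net.}
Let $t_1,\dots,t_N\in S_L$ have pairwise correlations at most $1-\vartheta$. We compare $(Z(t_l))_{l\le N}$ with $(\sqrt{1-\vartheta}\,\xi_0+\sqrt\vartheta\,\xi_l)_{l\le N}$, where the $\xi_l$ are independent standard Gaussian variables. If $\xi_0>b_n$ and $\max_{1\le l\le N}\xi_l>2\sqrt L$, the maximum of the latter vector exceeds $(1-\vartheta)b_n+2L/b_n=b_n+L/b_n$. Slepian's lemma and \eqref{upper} give
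\[
\bbP\big[\max_{1\le l\le N}\xi_l>2\sqrt L\big]\le1/2.
\]
Hence $N\psi(2\sqrt L)\le\log2$. Since $\psi(x)\ge e^{-x^2}$ for $x\ge2$, we get $N\le e^{4L}$. Take a maximal family of such points. The cells $\{t\in S_L;\ \varrho(t,t_l)>1-\vartheta\}$, $l\le N$, then cover $S_L$.

\smallskip
\noindent$\bullet$ \emph{Oscillation on a cell.}
On the cell of $t_l$, the process $W(t)=Z(t)-\varrho(t,t_l)Z(t_l)$ is independent of $Z(t_l)$ and has variances at most $2\vartheta$. If $Z(t_l)>b_n$ and $\sup W>2L/b_n$, the event in \eqref{upper} occurs. So $\bbP[\sup W>2L/b_n]\le1/2$. By Borell's inequality and symmetry,
\begin{equation}\label{osc}
\bbP[\inf W<-7L/b_n]\le e^{-25L/4}\le e^{-6L}.
\end{equation}

\noindent$\bullet$ \emph{One process covers the cell.}
For $y\ge0$, a change of variable gives $\psi(b_n-y)\ge\psi(b_n)e^{b_ny-y^2/2}$. Thus $\psi(b_n-L/b_n)\ge e^{L/2}/n$. As $[na]\ge na/2$,
\begin{equation}\label{centre}
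\bbP\big[\max_{i\le na}Z_i(t_l)<b_n-L/b_n\big]\le\exp\big(-\tfrac a2e^{L/2}\big).
\end{equation}
Let $i^*$ attain this maximum. This index is independent of the residual processes, so the residual of $Z_{i^*}$ has the law of $W$ and satisfies \eqref{osc}. Outside the two exceptional events, we have on the whole cell
\[
Z_{i^*}\ge(1-\vartheta)(b_n-L/b_n)-7L/b_n\ge b_n-9L/b_n,
\]
and therefore $G_{i^*n}-c_n\ge-9L\alpha_n\ge-18\eps$. Summing the bounds \eqref{osc} and \eqref{centre} over the cells and over $L$ completes the proof.
\end{pf}

\begin{pf}{Theorem \ref{gauss}}
Clearly ii) implies i).

\smallskip
\noindent$\bullet$ \emph{i) implies iii).}
Let $H$ be the limit, and let $t_n\to t$. Then $\max_{i\le n}G_{in}(t_n)\Rightarrow H(t)$. This maximum has the law of $c_n(t_n)+\alpha_n(t_n)\zeta_n$, where $\zeta_n=b_n(\max_{1\le i\le n}\xi_i-b_n)$ converges in law to a standard Gumbel variable $\zeta$. Tightness forces $(c_n(t_n),\alpha_n(t_n))$ to be bounded. Any limit point $(c(t),\alpha(t))$ is determined by the fact that $c(t)+\alpha(t)\zeta$ has the law of $H(t)$. As this holds for every sequence $t_n\to t$, the functions $c_n$ and $\alpha_n$ converge uniformly. The essential infimum of $e^{H(t)}$ is $h(t)$. Since $M_n\Rightarrow e^H$, Theorem \ref{iid} and Lemma \ref{uniq} give regular variation above $h$.

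\smallskip
\noindent$\bullet$ \emph{iii) implies ii).}
The functions $\alpha$ and $c$ are continuous, being uniform limits of continuous functions. Let $\mu$ be the limit measure. For $\eta\in[0,+\infty]$ and $\eps>0$, put $K_\eta=\{\alpha\le\eta\}$ and
\[
A(\eta,\eps)=\{f\in\bbC_h;\ \exists t\in K_\eta,\ f(t)\ge e^{c(t)+\eps/2}\}.
\]
By \eqref{dini}, $e^{c+\eps/4}>g_k$ for some $k$. So the sets $A(\eta,\eps)$ are closed and bounded, and they decrease to $A(0,\eps)$ as $\eta\downarrow0$.

For $t\in K_0$, we have $\alpha_n(t)\to0$. Since $n\psi(b_n+y/b_n)\le e^{-y}$ for $y\ge0$, it follows that $n\bbP[G_n(t)>c(t)+\eps/4]\to0$. The bounded open set $\{f;\ f(t)>e^{c(t)+\eps/4}\}$ is therefore $\mu$-null. As $t$ ranges over a countable dense subset of $K_0$, these sets cover $A(0,\eps)$. Hence $\mu(A(0,\eps))=0$.

Fix $a$, $\eps$ and $J$. Choose $0<\eta<\eps2^{-J}$ with $\mu(A(\eta,\eps))<1/2$. By the portmanteau inequality and uniform convergence, Lemma \ref{reflect} applies to $K=K_\eta$ for large $n$. It gives
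\[
\liminf_{n\to\infty}\bbP\big[\tM_n(a)\ge e^{c-19\eps}\text{ on }K_\eta\big]\ge1-\kappa(J,a).
\]
By \eqref{dini}, for large $k$ we have $g_k\le e^c+\eps$ on $T$, and $g_k\le\eps$ on the compact set $\{\alpha\ge\eta\}$. On the event above, this yields $D_k(\tM_n(a))\le\eps(1+19\|e^c\|)$. Since $J$ and $\eps$ are arbitrary, \eqref{Ca} holds. By Theorem \ref{iid}, $\tM_n\Rightarrow\tM$ on $[a,+\infty)$.

It remains to take logarithms. The sets $A(+\infty,\eps)$ decrease to $\emptyset$ as $\eps\to+\infty$. So, for any $J$, Lemma \ref{reflect} applies to $K=T$ for some large $\eps$ and all large $n$. Thus $\inf_T\log\tM_n(a)$ is bounded below in probability, and $\inf_T\tM(a)>0$ almost surely. The continuous mapping theorem gives $\log\tM_n\Rightarrow\log\tM$ on $[a,+\infty)$, which is ii).
\end{pf}

\begin{thebibliography}{99}
\bibitem{AFH} S. Aulbach, M. Falk and M. Hofmann. On max-stable processes and the functional $D$-norm. \emph{Extremes} 16 (2013), 255--283.
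\bibitem{BHK} A. A. Balkema, L. de Haan and R. L. Karandikar. Asymptotic distribution of the maximum of $n$ independent stochastic processes. \emph{J. Appl. Probab.} 30 (1993), 66--81.
\bibitem{BP96} A. A. Balkema and E. I. Pancheva. Decomposition for multivariate extremal processes. \emph{Comm. Statist. Theory Methods} 25 (1996), 737--758.
\bibitem{BP00} A. A. Balkema and E. I. Pancheva. Extremal processes with one jump. \emph{Extremes} 3 (2000), 173--195.
\bibitem{BR} A. A. Balkema and S. I. Resnick. Max-infinite divisibility. \emph{J. Appl. Probab.} 14 (1977), 309--319.
\bibitem{B} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.
\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4 (1989), 387--421.
\bibitem{DVJ} D. J. Daley and D. Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, 2nd ed., Vols. I and II. Springer, 2003 and 2008.
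\bibitem{DM} R. A. Davis and T. Mikosch. Extreme value theory for space-time processes with heavy-tailed distributions. \emph{Stochastic Process. Appl.} 118 (2008), 560--584.
\bibitem{DE} C. Dombry and F. Eyi-Minko. Extremes of independent stochastic processes: a point process approach. arXiv:1109.6209, 2011.
\bibitem{Dv} A. Dvoretzky. On covering a circle by randomly placed arcs. \emph{Proc. Nat. Acad. Sci. U.S.A.} 42 (1956), 199--203.
\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{FT} R. A. Fisher and L. H. C. Tippett. Limiting forms of the frequency distribution of the largest or smallest member of a sample. \emph{Proc. Cambridge Philos. Soc.} 24 (1928), 180--190.
\bibitem{GHV} E. Gin\'e, M. G. Hahn and P. Vatan. Max-infinitely divisible and max-stable sample continuous processes. \emph{Probab. Theory Related Fields} 87 (1990), 139--165.
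\bibitem{G} B. Gnedenko. Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire. \emph{Ann. of Math.} 44 (1943), 423--453.
\bibitem{HL} L. de Haan and T. Lin. On convergence toward an extreme value distribution in $C[0,1]$. \emph{Ann. Probab.} 29 (2001), 467--483.
\bibitem{K} Z. Kabluchko. Extremes of independent Gaussian processes. \emph{Extremes} 14 (2011), 285--310.
\bibitem{L} J. Lamperti. On extreme order statistics. \emph{Ann. Math. Statist.} 35 (1964), 1726--1737.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LRR} F. Lindskog, S. I. Resnick and J. Roy. Regularly varying measures on metric spaces: hidden regular variation and hidden jumps. \emph{Probab. Surv.} 11 (2014), 270--314.
\bibitem{N} T. Norberg. Semicontinuous processes in multi-dimensional extreme value theory. \emph{Stochastic Process. Appl.} 25 (1987), 27--55.
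\bibitem{R} S. I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.
\bibitem{RR} S. I. Resnick and R. Roy. Super-extremal processes and the argmax process. \emph{J. Appl. Probab.} 31 (1994), 958--978.
\bibitem{V} W. Vervaat. Random upper semicontinuous functions and extremal processes. CWI Report MS-R8801, 1988.
\bibitem{W} W. Whitt. Some useful functions for functional limit theorems. \emph{Math. Oper. Res.} 5 (1980), 67--85.
\end{thebibliography}

\end{document}
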